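# Characterizations of linear scalarizability for all closed convex improvement sets via quasi interior in Fréchet spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a vector optimization problem with a set-valued map $F$ on a set $S$, with values in a Fréchet space ordered by a proper closed convex cone $K$ with nonempty quasi interior. We prove that linear scalarization characterizes the weak $E$-efficient points for every closed convex improvement set $E$ if and only if $F(S)+\mathrm{qi}K$ is open and convex, or every countable subset of $F(S)$ has a lower bound in $F(S)$. No convexity or closedness is assumed on $F$, and the criterion does not depend on the solution. It follows from a necessary and sufficient condition for the corresponding alternative theorem. We also obtain versions via quasi relative interior, which apply to every proper closed convex cone in a separable Fréchet space. Examples illustrate the conditions.

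**Keywords** Improvement sets · Quasi interior · Quasi relative interior · Alternative theorem · Weak $E$-efficient solutions · Scalarization

## 1 Introduction

Linear scalarization reduces a vector optimization problem to a family of scalar problems. For ordering cones with interior points, it describes the weak efficient solutions under mild convexity conditions, see [1,2]. Improvement sets allow exact and approximate solutions to be treated together. They are due to Chicco et al. [3] in finite dimensions and to Gutiérrez et al. [4] in more general spaces. Zhao et al. [5] proved an alternative theorem and a scalarization theorem for the weak $E$-efficient solutions defined by the interior of an improvement set $E$.

Many natural cones, such as $l^p_+$ for $1\le p<+\infty$, have no interior points. The quasi interior [6] and the quasi relative interior [7] are the usual substitutes, although Zălinescu [8] showed that their calculus is more restricted. Flores-Bazán et al. [9] gave equivalent formulations of a Gordan-type alternative for such cones. Xia et al. [10, Theorems 4.1 and 4.2] proved an alternative theorem via quasi interior in locally convex spaces and deduced a scalarization theorem at a point $\bar y\in F(S)$. Their scalarization theorem requires $\mathrm{cone}(F(S)-\bar y+E)$ to be closed and convex, and $E$ to satisfy Assumption (Q): $\mathrm{qi}E\subset E+\mathrm{qi}K$. They raised three questions:

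- Can the closedness be removed?
- Is there a suitable hypothesis independent of $\bar y$?
- Can the results be extended to the quasi relative interior?

Later, Gutiérrez [11] obtained scalarization and multiplier theorems via quasi interior for free disposal sets, under weaker assumptions than in earlier work.

Instead of looking for sufficient conditions, one may ask for the largest class of sets for which a separation theorem holds. This point of view goes back to Klee [12]. Ernst and Théra [14] proved that an unbounded closed convex set in a Hilbert space can be separated from every disjoint closed convex set if and only if it has nonempty interior in a closed affine subspace of finite codimension. Such sets had been studied by Borwein et al. [13]. The result of [14] does not settle the scalarization problem, where the second set must be stable under the ordering cone and may touch the first one.

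In this paper, we determine the problems in Fréchet spaces for which the conclusions of [10] hold for all closed convex improvement sets. Let $K$ be a proper closed convex cone with $\mathrm{qi}K\ne\emptyset$. Then the scalarization theorem holds for all these sets if and only if $F(S)+\mathrm{qi}K$ is open and convex, or every countable subset of $F(S)$ has a lower bound in $F(S)$. In separable spaces, the second condition means that $F(S)$ has a least element. Neither Assumption (Q) nor a closed generated cone is needed, and validity at one point $\bar y\in F(S)$ implies validity at all of them. The main work is the proof of necessity. We carry it out via quasi relative interior, under Assumption (S) below. Section 3 contains the separation results, and Sect. 4 the alternative and scalarization theorems.

## 2 Preliminaries

Throughout, $X$ is a real linear space, $Y$ is a real Fréchet space with topological dual $Y^*$, and $K\neq Y$ is a closed convex cone in $Y$. We write $y\le z$ for $z-y\in K$. We fix a decreasing base $(U_n)$ of closed absolutely convex neighbourhoods of $0$ in $Y$. For a nonempty set $A\subset Y$, put

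$$\mathrm{cone}A=\{\alpha a\mid \alpha\ge0,\ a\in A\},\qquad A^+=\{\mu\in Y^*\mid\langle\mu,a\rangle\ge0,\ \forall a\in A\},$$

and $\sigma_A(\mu)=\sup_{a\in A}\langle\mu,a\rangle$. For a convex set $C\subset Y$, put

$$\mathrm{qi}C=\{y\in C\mid \mathrm{cl}(\mathrm{cone}(C-y))=Y\},$$
$$\mathrm{qri}C=\{y\in C\mid \mathrm{cl}(\mathrm{cone}(C-y))\text{ is a linear subspace}\}.$$

The interior of $C$ relative to its closed affine hull is denoted by $\mathrm{ri}C$. Two nonempty sets $A$ and $G$ are *properly separated* if some $\mu\in(A-G)^+$ is not identically zero on $A-G$.

**Definition 2.1** [3,4] A nonempty set $E\subset Y$ is an *improvement set* (with respect to $K$) if $0\notin E$ and $E+K=E$.

**Definition 2.2** (i) A nonempty closed convex set $D\subset Y$ is *thick* if its closed affine hull has finite codimension and $\mathrm{ri}D\ne\emptyset$.

(ii) A nonempty set $A\subset Y$ is *countably directed* if for every sequence $(a_n)$ in $A$ there is $b\in A$ with $b\le a_n$ for all $n$. A point $b\in A$ is a *least element* of $A$ if $A\subset b+K$.

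**Remark 2.1** In a Banach space, the thick sets are the compactly epi-Lipschitzian closed convex sets, see [13].

**Lemma 2.1** (see [7,8]) *Let $C\subset Y$ be nonempty and convex.*

(i) *A point $y\in C$ lies in $\mathrm{qri}C$ if and only if every $\varphi\in Y^*$ attaining its minimum over $C$ at $y$ is constant on $C$. It lies in $\mathrm{qi}C$ if and only if every such $\varphi$ is zero.*

(ii) *$t\,\mathrm{qri}C+(1-t)C\subset\mathrm{qri}C$ for $0<t\le1$. Hence $\mathrm{qri}C$ is convex, and it is dense in $C$ when nonempty.*

(iii) *$\mathrm{qri}C=C\cap\mathrm{qri}(\mathrm{cl}C)$. If $\mathrm{qi}C\neq\emptyset$, then $\mathrm{qi}C=\mathrm{qri}C$. If $\mathrm{int}C\ne\emptyset$, then $\mathrm{int}C=\mathrm{qi}C$.*

**Lemma 2.2** *Let $A,E\subset Y$ be nonempty, let $E$ be convex with $E+K=E$, and let $D=\mathrm{cl}(\mathrm{conv}(A+K))$. Then*

(i) *$\mathrm{qri}E+K\subset\mathrm{qri}E$ and $E+\mathrm{qi}K\subset\mathrm{qi}E$;*

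(ii) *$K\subset\mathrm{cl}(\mathrm{cone}(A+E))$, and so $(A+E)^+\subset K^+$;*

(iii) *$A+E\subset D+E\subset\mathrm{cl}(\mathrm{conv}(A+E))$.*

*Proof* Let $a\in A$, $e\in E$ and $k\in K$. Part (i) follows from $e+k=\frac12e+\frac12(e+2k)$ with Lemma 2.1(ii), and from $K-k\subset E-(e+k)$. Part (ii) follows from $k=\lim_n(a+e+nk)/n$. Part (iii) follows from $\mathrm{conv}(A+K)+E=\mathrm{conv}(A+E)$. □

Put $L=\mathrm{cl}(K-K)$ and let $\pi:Y\to Y/L$ be the quotient map. **The following assumption is in force in the rest of the paper.**

**Assumption (S)** $\mathrm{qri}K\ne\emptyset$ and $Y/L$ is separable.

**Remark 2.2** Assumption (S) holds if $\mathrm{qi}K\ne\emptyset$, since then $L=Y$. It also holds for every $K$ if $Y$ is separable, because nonempty closed convex sets in separable Fréchet spaces have nonempty quasi relative interior [7].

We fix $\bar k\in\mathrm{qri}K$. The subspace $\mathrm{cl}(\mathrm{cone}(K-\bar k))$ contains $K$ and lies in $L$, so

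$$\mathrm{cl}(\mathrm{cone}(K-\bar k))=L.\tag{1}$$

We also fix a countable set $W\ni\bar k$ with $\pi(W)$ dense in $Y/L$, and a sequence $(w_n)$ in $W$ which takes each value in $W$ infinitely often. Then

$$\varphi\in K^+,\quad \langle\varphi,w\rangle\le0\ \ \forall w\in W\quad\Longrightarrow\quad\varphi=0.\tag{2}$$

Indeed, such a $\varphi$ is nonnegative on $K-\bar k$, so it vanishes on $L$ by (1). It is therefore nonpositive on the dense set $W+L$.

## 3 Separation of improvement sets via quasi relative interior

This section gives two sufficient conditions for proper separation, followed by a converse. We begin with three lemmas. The first adapts the series argument of Borwein and Lewis [7].

**Lemma 3.1** *If $E$ is a nonempty closed convex set with $E+K=E$, then $\mathrm{qri}E\ne\emptyset$.*

*Proof* Choose $e_n\in E$ such that $\{\pi(e_n)\}$ is dense in $\pi(E)$, and $\alpha_n\in(0,2^{-n}]$ with $\alpha_ne_n\in2^{-n}U_n$. Put $\lambda_n=\alpha_n/\sum_i\alpha_i$. The series $\sum_n\lambda_ne_n$ converges to some $e\in E$.

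Suppose that $\varphi\in Y^*$ attains its minimum over $E$ at $e+\bar k$. Since $e+K\subset E$, it is nonnegative on $K-\bar k$, so it vanishes on $L$ by (1). Hence $\langle\varphi,e_n\rangle\ge\langle\varphi,e\rangle=\sum_i\lambda_i\langle\varphi,e_i\rangle$ for all $n$, which forces equality for all $n$. As $\varphi$ factors continuously through $\pi$, it is constant on $E$. Thus $e+\bar k\in\mathrm{qri}E$. □

The next lemma is a Fréchet space form of part of the characterization in [13].

**Lemma 3.2** *Let $D$ be a nonempty closed convex set which is not thick, and let $N$ be a finite dimensional subspace of $Y$. Then $N+\mathrm{cone}D$ is meagre in $Y$.*

*Proof* After adding a point of $D$ to the generators of $N$ and translating $D$, we may assume that $0\in D$. Let $P$ be a compact convex neighbourhood of $0$ in $N$. Then $N+\mathrm{cone}D\subset\bigcup_n n(D+P)$, and $D+P$ is closed. So it suffices to show that $\mathrm{int}(D+P)=\emptyset$.

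Suppose that $d+p+U\subset D+P$, where $d\in D$, $p\in P$ and $U$ is an open neighbourhood of $0$. Let $V=\mathrm{span}D$. Then $V+N=Y$, so $V$ has finite codimension. Choose a polytope $Q\subset D$ with $0\in Q$ and $V\cap N\subset\mathrm{span}Q$, and a point $q\in\mathrm{ri}Q$. Since $(P-p)\cap V$ is a bounded subset of $\mathrm{span}Q$, there is $\delta>0$ with

$$q+\delta((P-p)\cap V)\subset Q\subset D.$$

For $u\in U\cap V$, write $d+p+u=d'+p'$ with $d'\in D$ and $p'\in P$. Then $p'-p=d+u-d'\in V$, and

$$q+\delta(d+u)=\delta d'+\big(q+\delta(p'-p)\big)\in(1+\delta)D.$$

Since $D$ is closed, $q+\delta(d+u)\in(1+\delta)D$ for all $u\in U\cap\mathrm{cl}V$. Thus $D$ is thick, a contradiction. □

The following construction is the main tool. It perturbs a decreasing sequence in $D$ in almost arbitrary directions, so that the resulting closed convex set meets $D$ only in lower bounds of the sequence.

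**Lemma 3.3** *Let $D$ be a nonempty closed convex set which is not thick, with $D+K=D$. Let $x_1\ge x_2\ge\cdots$ be points of $D$, let $O_1,O_2,\ldots$ be nonempty open sets in $Y$, and let $U$ be a neighbourhood of $0$. Then there are $v_n\in O_n$ and $\varepsilon_n\in(0,1]$ with $\varepsilon_nv_n\in U$ such that*

$$G=\mathrm{cl}\big(\mathrm{conv}\{x_n+\varepsilon_nv_n\mid n\ge1\}-K\big)$$

*satisfies*

$$D\cap G\subset\bigcap_{n\ge1}(x_n-K).\tag{3}$$

*If $K-K=Y$, we can also arrange that $G\subset u-K$ for some $u\in Y$.*

*Proof* By Lemma 3.2 and Baire's theorem, we can choose successively

$$v_n\in O_n\setminus(N_n+\mathrm{cone}D),\qquad N_n=\mathrm{span}\{x_1,\ldots,x_n,v_1,\ldots,v_{n-1}\}.\tag{4}$$

We next choose the numbers $\varepsilon_n$ together with absolutely convex neighbourhoods $V_n$ of $0$, starting with any $V_0\subset U$. Given $V_{n-1}$, take $\varepsilon_n\in(0,1]$ with $\varepsilon_nv_n\in V_{n-1}$. Put $g_n=x_n+\varepsilon_nv_n$ and

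$$P_n=\Big\{\sum_{i=1}^n\lambda_ig_i+(1-s)x_n\ \Big|\ \lambda_i\ge0,\ s=\sum_{i=1}^n\lambda_i\in[1/n,1]\Big\}.$$

We claim that $P_n\cap D=\emptyset$. Suppose that a point of the displayed form lies in $D$, and let $m$ be the largest index with $\lambda_m>0$. Adding $(1-s)(x_m-x_n)\in K$ gives

$$\sum_{i=1}^m\lambda_ig_i+(1-s)x_m\in D.$$

Hence $\lambda_m\varepsilon_mv_m\in N_m+D$, contrary to (4). This proves the claim. Since $P_n$ is compact and $D$ is closed, we can choose $V_n\subset V_{n-1}\cap U_n$ with

$$(P_n+2V_n)\cap D=\emptyset.\tag{5}$$

Now let $z\in D\cap G$. Write $z=\lim_jz_j$ with $z_j=\sum_i\lambda_{ji}g_i-k_j$, where the sums are finite convex combinations and $k_j\in K$. Put

$$s_{jn}=\sum_{i\le n}\lambda_{ji},\qquad y_{jn}=\sum_{i\le n}\lambda_{ji}g_i+(1-s_{jn})x_n.$$

For $i>n$ we have $g_i\in x_n+V_n-K$, so $z_j\in y_{jn}+V_n-K$. Thus, for each fixed $n$,

$$z\in y_{jn}+2V_n-K\quad\text{for all large }j.\tag{6}$$

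Since $z+K\subset D$, (5) and (6) give $y_{jn}\notin P_n$, and hence $s_{jn}<1/n$, for all large $j$. As $s_{jn}\le s_{jn'}$ for $n\le n'$, it follows that $\lim_js_{jn}=0$ for every $n$. Therefore $\lim_jy_{jn}=x_n$, and (6) yields

$$z\in x_n+3V_n-K\subset x_m-K+3U_n\qquad(m\le n).$$

Letting $n\to\infty$ and using the closedness of $K$, we obtain (3).

Finally, if $K-K=Y$, choose $h_n\in K$ with $v_n\le h_n$, and require in addition that $\varepsilon_nh_n\in2^{-n}U_n$. Then $u=x_1+\sum_n\varepsilon_nh_n$ exists and $g_n\le u$ for all $n$. So $G\subset u-K$. □

The first sufficient condition rests on the classical separation argument in finite codimension, compare [7,13].

**Theorem 3.1** *Let $A\subset Y$ be nonempty, and suppose that $D=\mathrm{cl}(\mathrm{conv}(A+K))$ is thick and $(\mathrm{ri}D)\setminus K\subset A+K$. Let $E$ be a convex improvement set with $\mathrm{qri}E\ne\emptyset$. If $A\cap(-\mathrm{qri}E)=\emptyset$, then $A$ and $-E$ are properly separated.*

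*Proof* The convex set $B=\mathrm{ri}D+\mathrm{qri}E$ is dense in $D+E$. We first show that $0\notin B$. Otherwise, $z+e=0$ for some $z\in\mathrm{ri}D$ and $e\in\mathrm{qri}E$. Then $z\notin K$, because $0\notin E+K$. So $z=a+k$ with $a\in A$ and $k\in K$. Lemma 2.2(i) gives $-a=e+k\in\mathrm{qri}E$, a contradiction.

Let $M$ be the closed affine hull of $D$, and let $\rho$ be the quotient map onto the finite dimensional space $Y/(M-M)$. Choose $e_0,\ldots,e_m\in\mathrm{qri}E$ whose images form an affine basis of $\mathrm{aff}\,\rho(\mathrm{qri}E)$, and put $T=\mathrm{aff}\{e_0,\ldots,e_m\}$. Then $B$ lies in the closed affine subspace $M+T$. Since $\rho$ is constant on $M$ and injective on $T$, addition is a homeomorphism of $M\times T$ onto $M+T$. As $B\supset\mathrm{ri}D+\mathrm{conv}\{e_0,\ldots,e_m\}$, the set $B$ has nonempty interior in $M+T$.

If $0\notin M+T$, we separate $0$ strictly from $M+T$. If $0\in M+T$, we separate $0$ from $B$ inside this subspace and extend the functional to $Y$. In both cases we obtain $\mu\in B^+$ which is not identically zero on $B$. By density and Lemma 2.2(iii), $\mu$ is nonnegative and not identically zero on $A+E$. □

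**Theorem 3.2** *Let $A\subset Y$ be countably directed and let $E$ be a closed convex improvement set. If $A\cap(-\mathrm{qri}E)=\emptyset$, then $A$ and $-E$ are properly separated.*

*Proof* Put $H=\mathrm{cl}(\mathrm{cone}(A+E))$ and $H_a=\mathrm{cl}(\mathrm{cone}(a+E))$ for $a\in A$. Each $H_a$ is a closed convex cone containing $K$, and $H_a\subset H_b$ if $b\le a$. Every point of $H$ is the limit of a sequence in $\bigcup_aH_a$. Since $A$ is countably directed, every countable subset of $H$ therefore lies in a single $H_a$. In particular, $H$ is convex.

Suppose that $A$ and $-E$ are not properly separated. Then every element of $H^+$ vanishes on $H$, so $H$ is a subspace by the bipolar theorem. Choose a countable set $Q\subset H$ with $-\bar k\in Q$ and $\pi(Q)$ dense in $\pi(H)$, and choose $a\in A$ with $Q\subset H_a$. By (1), $L\subset H_a$. Hence $H\subset\mathrm{cl}(Q+L)\subset H_a$, and $H_a=H$ is a subspace.

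If $-a\notin E$, some continuous linear functional would be strictly positive on the closed convex set $a+E$. This is impossible because $H_a$ is a subspace. So $-a\in E$, and then $-a\in\mathrm{qri}E$ by definition, a contradiction. □

**Theorem 3.3** *Let $A\subset Y$ be nonempty. Suppose that $D=\mathrm{cl}(\mathrm{conv}(A+K))$ is not thick, $A$ is not countably directed and $A\not\subset K$. Then there is a nonempty closed convex set $G$ such that*

$$G-K=G,\qquad0\notin G,\qquad A\cap\mathrm{qri}G=\emptyset,\qquad(A-G)^+=\{0\}.$$

*If $K-K=Y$, then $G$ can be chosen so that $G\subset u-K$ for some $u\in Y$.*

*Proof* We assume that there is no such $G$ (with the additional property if $K-K=Y$), and prove that $A$ is countably directed.

Fix $a_0\in A\setminus K$ and $\mu_0\in K^+$ with $\langle\mu_0,a_0\rangle=-2$. Put $U=\{y\mid\langle\mu_0,y\rangle\le1\}$, and write $D_x=D\cap(x-K)$ for $x\in D$. We shall apply Lemma 3.3 only with this $U$ and with sequences in $D_{a_0}$, including its last assertion if $K-K=Y$. Each resulting set $G$ is closed and convex, and $G-K=G$. Moreover, $\mu_0\le-1$ on $G$, so $0\notin G$. By Lemma 2.2, $(A-G)^+=(D-G)^+\subset K^+$. Our assumption therefore gives, for each of these sets,

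$$K^+\cap(D-G)^+=\{0\}\quad\Longrightarrow\quad A\cap\mathrm{qri}G\ne\emptyset.\tag{7}$$

*Step 1. Every decreasing sequence $(x_n)$ in $D_{a_0}$ has a lower bound in $A$.*

Apply Lemma 3.3 with $O_n=w_n+\mathrm{int}U_n$. Let $\varphi\in K^+\cap(D-G)^+$. Since $x_n\in D$ and $x_n+\varepsilon_nv_n\in G$, we have $\langle\varphi,v_n\rangle\le0$. Every $w\in W$ is the limit of a subsequence of $(v_n)$, so $\varphi=0$ by (2). By (7), $A$ meets $G$. By (3), any point of $A\cap G$ is a lower bound of $(x_n)$.

*Step 2. For all $x\in D_{a_0}$ and $\mu\in K^+$,*

$$\inf_{y\in D_x}\langle\mu,y\rangle=\inf_{y\in D}\langle\mu,y\rangle.\tag{8}$$

Fix $\mu$ and denote the left side by $m(x)$. Suppose that $m(x)>\langle\mu,d\rangle$ for some $d\in D$. Then $m$ is finite on $D_x$. As in the ordering principle of Brézis and Browder [15], put $x_1=x$ and choose

$$x_{n+1}\in D_{x_n},\qquad\langle\mu,x_{n+1}\rangle\le m(x_n)+1/n.$$

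By Step 1, this sequence has a lower bound $b\in A$. For $y\in D_b$ and all $n$,

$$\langle\mu,y\rangle\ge m(x_n)\ge\langle\mu,x_{n+1}\rangle-1/n\ge\langle\mu,b\rangle-1/n.$$

Hence

$$\langle\mu,y\rangle\ge\langle\mu,b\rangle,\qquad\forall y\in D_b.\tag{9}$$

Since $b\in D_x$, the number $\delta=\langle\mu,b-d\rangle$ is positive. For $w\in W$, put $t(w)=\delta/(1+|\langle\mu,w\rangle|)$. Then $\langle\mu,d-b+t(w)w\rangle<0$, so the open sets

$$O_n=\big(d-b+t(w_n)w_n+\mathrm{int}U_n\big)\cap\{v\mid\langle\mu,v\rangle<0\}$$

are nonempty. Apply Lemma 3.3 to these sets and to the constant sequence $b$, and let $G$ be the resulting set.

Let $\varphi\in K^+\cap(D-G)^+$. Since $b+\varepsilon_n(d-b)\in D$ and $b+\varepsilon_nv_n\in G$, we have $\langle\varphi,v_n-(d-b)\rangle\le0$. Passing to the limit along the indices with $w_n=w$ gives $t(w)\langle\varphi,w\rangle\le0$ for each $w\in W$. So $\varphi=0$ by (2).

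By (7), there is $y\in A\cap\mathrm{qri}G$. By (3), $y\in D_b$. From (9), $\mu\in K^+$ and $\langle\mu,v_n\rangle<0$, we get

$$\langle\mu,y\rangle\ge\langle\mu,b\rangle\ge\sigma_G(\mu).$$

Lemma 2.1(i), applied to $-\mu$, shows that $\mu$ has the constant value $\langle\mu,b\rangle$ on $G$. But $b+\varepsilon_1v_1\in G$ and $\langle\mu,v_1\rangle<0$. This contradiction proves (8).

*Step 3. The set $A$ is countably directed.*

A functional which is bounded below on the convex set $D_x+K$ belongs to $K^+$. So (8) and strict separation give

$$D\subset\mathrm{cl}(D_x+K),\qquad\forall x\in D_{a_0}.\tag{10}$$

Let $A'$ be a nonempty countable subset of $A$, and let $(y_n)$ be a sequence in $A'$ taking each value in $A'$ infinitely often. Put $x_0=a_0$. By (10), we can choose successively $x_n\in D_{x_{n-1}}$ with $y_n\in x_n+K+U_n$. Step 1 gives a lower bound $b\in A$ of $(x_n)$. Then $y_n\in b+K+U_n$ for all $n$. Since each value occurs infinitely often and $K$ is closed, $A'\subset b+K$. Thus $A$ is countably directed, contrary to the hypothesis. □

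## 4 Applications in vector optimization

We now apply these results to the problem

$$\text{(VP)}\qquad\min F(x)\quad\text{subject to}\quad x\in S,$$

where $S\subset X$ and $F:S\rightrightarrows Y$ is any set-valued map with $F(S)=\bigcup_{x\in S}F(x)\ne\emptyset$. A pair $(\bar x,\bar y)$ is *feasible* if $\bar x\in S$ and $\bar y\in F(\bar x)$. In this section,

$$D=\mathrm{cl}(\mathrm{conv}(F(S)+K)).$$

**Definition 4.1** Let $E$ be a convex improvement set. A feasible pair $(\bar x,\bar y)$ is a *weak $E$-efficient point* of (VP) if $(\bar y-\mathrm{qri}E)\cap F(S)=\emptyset$.

For a convex improvement set $E$, consider the statements

(I) $\exists x\in S$, $F(x)\cap(-\mathrm{qri}E)\ne\emptyset$;

(II) $\exists\mu\in K^+\setminus\{0\}$ such that $\langle\mu,y\rangle\ge\sigma_{-E}(\mu)$ for all $y\in F(S)$, and $\mu$ is not identically zero on $F(S)+E$.

**Remark 4.1** If $\mathrm{qi}K\ne\emptyset$, then $\mathrm{qri}E=\mathrm{qi}E\ne\emptyset$ and the last clause of (II) is automatic. In this case Definition 4.1 agrees with [10, Definition 4.1], and (I) and (II) are the two statements of [10, Theorem 4.1].

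**Theorem 4.1** *Let $Y$ be a Fréchet space and let $K$ be a proper closed convex cone satisfying Assumption (S). Then (I) or (II) is true for every closed convex improvement set $E$ if and only if at least one of the following conditions holds:*

(C1) *$D$ is thick and $(\mathrm{ri}D)\setminus K\subset F(S)+K$;*

(C2) *$F(S)$ is countably directed;*

(C3) *$F(S)\subset K$.*

*Under (C1), the closedness of $E$ can be replaced by $\mathrm{qri}E\neq\emptyset$. Moreover, (I) and (II) exclude each other if $\mathrm{qi}E\ne\emptyset$, or if (C2) or (C3) holds.*

*Proof* Put $A=F(S)$. By Lemma 2.2(ii), (II) says precisely that $A$ and $-E$ are properly separated.

*Sufficiency.* Under (C1), apply Lemma 3.1 and Theorem 3.1. Under (C2), apply Theorem 3.2. Under (C3), separate $0$ strictly from the closed convex set $E$ to obtain $\mu\in Y^*$ which is positive on $E$. Since $A+E\subset E$, (II) holds.

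*Necessity.* Suppose first that $D$ is thick, and let $z\in(\mathrm{ri}D)\setminus K$. Then $E=K-z$ is a closed convex improvement set. A functional in $(A+E)^+$ is nonnegative on $D-z$, so it vanishes on $D-z$ because $z\in\mathrm{ri}D$. Thus (II) fails. Hence (I) holds, and $z\in A+K$. This proves (C1).

Suppose next that $D$ is not thick and that (C2) and (C3) both fail. Let $G$ be given by Theorem 3.3. Then $E=-G$ is a closed convex improvement set for which (I) and (II) both fail.

*Exclusion.* Suppose that $a+e=0$ with $a\in A$ and $e\in\mathrm{qri}E$, and that $\mu$ is as in (II). Then (C3) fails, since $0\notin K+E$. The functional $\mu$ attains its minimum over $E$ at $e$, so it is constant on $E$. As $\mu\ne0$, we get $\mathrm{qi}E=\emptyset$. Also, $\mu$ vanishes on $K$, since $E+K=E$. Under (C2), any two points of $A$ have a common lower bound, so $\mu$ would be constant on $A$. It would then vanish on $A+E$, contrary to (II). Thus (C2) fails as well. □

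**Remark 4.2** Under (C1), both statements can hold when $\mathrm{qi}E=\emptyset$. For example, take $Y=\mathbb R$, $K=\{0\}$, $E=\{1\}$ and $F(S)=[-1,0]$.

Under (C2) or (C3), the closedness of $E$ cannot be omitted. Take $Y=l^2$, $K=l^2_+$, $F(S)=\{0\}$ and $E=\{y\in l^2\mid y_n>0\text{ for all large }n\}$. Then $E$ is a dense convex improvement set, and (I) and (II) both fail.

**Remark 4.3** Let $\mathrm{qi}K\ne\emptyset$, and suppose that (I) and (II) fail for a closed convex improvement set $E$. Then $E'=E+\mathrm{qi}K$ is a convex improvement set with $E'+\mathrm{qi}K=E'$, so it satisfies Assumption (Q). Since $\mathrm{cl}E'=E$, Lemma 2.1(iii) shows that (I) and (II) fail for $E'$ too. So one of (C1)–(C3) is also necessary for the alternative to hold for all convex improvement sets satisfying Assumption (Q), which is the class used in [10].

For $\mu\in Y^*\setminus\{0\}$, the scalar problem associated with (VP) is

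$$(\mathrm{VP})_\mu\qquad\min_{x\in S}\ \langle\mu,F(x)\rangle.$$

**Definition 4.2** Following [5], a feasible pair $(\bar x,\bar y)$ is an *optimal point* of $(\mathrm{VP})_\mu$ with respect to $E$ if $\langle\mu,y-\bar y\rangle\ge\sigma_{-E}(\mu)$ for all $y\in F(S)$. If, in addition, $\mu\in K^+$ and $\mu$ is not identically zero on $F(S)-\bar y+E$, we call $\mu$ a *proper multiplier* for $(\bar x,\bar y)$ and $E$.

The scalarization theorem concerns the implication

$$(\bar x,\bar y)\text{ is weak }E\text{-efficient}\quad\Longrightarrow\quad\text{there is a proper multiplier for }(\bar x,\bar y)\text{ and }E.\tag{11}$$

**Theorem 4.2** *Let $Y$ be a Fréchet space and let $K$ be a proper closed convex cone satisfying Assumption (S). The following are equivalent:*

(a) *at every feasible pair, (11) holds for all closed convex improvement sets $E$;*

(b) *at some feasible pair, (11) holds for all closed convex improvement sets $E$;*

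(c) *$D$ is thick and $\mathrm{ri}D\subset F(S)+K$, or $F(S)$ is countably directed.*

*If $K-K=Y$ and $F(S)+K=F(S)$, they are also equivalent to*

(d) *at every feasible pair, (11) holds for all closed convex improvement sets $E\subset K$.*

*The converse of (11) holds whenever $\mathrm{qi}E\ne\emptyset$ or $F(S)$ is countably directed.*

*Proof* Put $A=F(S)$, fix a feasible pair $(\bar x,\bar y)$, and apply Theorem 4.1 to the map $F-\bar y$. Implication (11) says that (I) or (II) holds for this map. Condition (C1) becomes: $D$ is thick and $(\mathrm{ri}D)\setminus(\bar y+K)\subset A+K$. Since $\bar y+K\subset A+K$, this is the first condition in (c). Condition (C2) is invariant under translations. Condition (C3) says that $\bar y$ is a least element of $A$, which implies (C2). So the validity of (11) at $(\bar x,\bar y)$ for all closed convex improvement sets is equivalent to (c), which does not involve the pair. This proves that (a), (b) and (c) are equivalent. The assertion on the converse of (11) is the exclusion part of Theorem 4.1.

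Clearly (a) implies (d). Now let $K-K=Y$ and $A+K=A$, and suppose that (c) fails. Then there are a nonempty closed convex set $G$ and a point $u$ such that

$$G=G-K\subset u-K,\qquad A\cap\mathrm{qri}G=\emptyset,$$

and $A$ and $G$ are not properly separated. Indeed, if $D$ is thick, take $G=z-K$ with $z\in(\mathrm{ri}D)\setminus(A+K)$. If $D$ is not thick, take any $a\in A$. It is not a least element, so we can apply Theorem 3.3 to $A-a$ and translate back.

For some $a\in A$, write $u+\bar k-a=k_1-k_2$ with $k_1,k_2\in K$. Put

$$\bar y=a+k_1=u+\bar k+k_2\in A,\qquad E=\bar y-G\subset\bar k+K\subset K.$$

We have $-\bar k\notin K$, since otherwise (1) would give $K=Y$. So $E$ is a closed convex improvement set. As $\bar y-\mathrm{qri}E=\mathrm{qri}G$ and $A-\bar y+E=A-G$, implication (11) fails at any feasible pair $(\bar x,\bar y)$. Thus (d) fails. □

For cones with nonempty quasi interior, the criterion has a simpler form.

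**Corollary 4.1** *Let $Y$ be a Fréchet space and let $K$ be a proper closed convex cone with $\mathrm{qi}K\ne\emptyset$. The following are equivalent:*

(a) *for every closed convex improvement set $E$, a feasible pair is weak $E$-efficient if and only if it is an optimal point of $(\mathrm{VP})_\mu$ with respect to $E$ for some $\mu\in K^+\setminus\{0\}$;*

(b) *$F(S)+\mathrm{qi}K$ is open and convex, or $F(S)$ is countably directed.*

*In the first case of (b), the equivalence in (a) holds for all convex improvement sets. If $F(S)$ is separable or $Y$ is a reflexive Banach space, the second case occurs if and only if $F(S)$ has a least element.*

*Proof* Put $A=F(S)$. The closed affine hull of $D$ is $Y$, so the first condition in Theorem 4.2(c) reads

$$\emptyset\ne\mathrm{int}D\subset A+K.\tag{12}$$

Assume (12). Then $A+\mathrm{qi}K\subset\mathrm{qi}D=\mathrm{int}D$. If $z\in\mathrm{int}D$, then $z-t\bar k\in A+K$ for small $t>0$, so $z\in A+\mathrm{qi}K$. Hence $A+\mathrm{qi}K=\mathrm{int}D$ is open and convex. Conversely, if $A+\mathrm{qi}K$ is open and convex, it is the interior of its closure $D$, and (12) holds. The equivalence now follows from Theorem 4.2 and Remark 4.1. The assertion on all convex improvement sets follows from Theorem 4.1 applied to $F-\bar y$.

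A set with a least element is countably directed. Conversely, let $A$ be countably directed. If $A$ is separable, a lower bound in $A$ of a countable dense subset is a least element, since $K$ is closed. Now let $Y$ be a reflexive Banach space. Each sequence in $A+K$ lies in a single set $b+K$ with $b\in A$, so $A+K$ is closed and convex. The weakly closed sets $(A+K)\cap(a-K)$, $a\in A$, have the countable intersection property. The weak topology of $Y$ is $\sigma$-compact, hence Lindelöf, so these sets have a common point $z$. Any $b\in A$ with $b\le z$ is a least element. □

**Corollary 4.2** *In the setting of Corollary 4.1, suppose that $\mathrm{int}K=\emptyset$ and that $F(S)$ is relatively compact. Then statement (a) of Corollary 4.1 holds if and only if $F(S)$ has a least element.*

*Proof* The set $F(S)$ is separable, so it suffices to show that $\mathrm{int}D=\emptyset$. We use Rådström's cancellation idea [16]. Suppose that $z+U\subset D$ for a neighbourhood $U$ of $0$. Choose a polytope $P$ with $F(S)-z\subset P+\frac12U$. For $\varphi\in K^+$, the number $c=\inf_U\varphi$ is finite, because $c\ge\inf_{F(S)-z}\varphi$. Moreover, $c\ge\min_P\varphi+c/2$, so $c/2\ge\min_P\varphi$. Since $P+K$ is closed and convex, separation gives $\frac12U\subset P+K$. But $K$ is not thick, so $P+K$ is meagre by Lemma 3.2, a contradiction. □

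We give three examples. The first shows directly that the closedness hypothesis in [10] cannot simply be deleted, even for an affine problem in one variable.

**Example 4.1** Let $Y=l^2$, $K=l^2_+$, $S=[0,1]$ and $F(t)=\{f(t)\}$, where

$$f(t)_1=-t,\qquad f(t)_n=2^{-n}(t-1/n)\quad(n\ge2).$$

Here $\mathrm{qi}K$ is the set $l^2_{++}$ of vectors with all coordinates positive. Put $\bar y=f(1)$ and $E=\bar y+K$. Then $E$ is a closed convex improvement set satisfying Assumption (Q). The set $F(S)-\bar y+E=f(S)+K$ is closed and convex, so it generates a convex cone.

The inclusion $f(t)\in\bar y-\mathrm{qi}E=-l^2_{++}$ would require $0<t<1/n$ for all $n\ge2$. Hence $(1,\bar y)$ is weak $E$-efficient. Let $\mu\in l^2_+$ be nonnegative on $f(S)$. Taking $t=0$ gives $\mu_n=0$ for $n\ge2$, and then $t=1$ gives $\mu_1=0$. So there is no multiplier, and both (I) and (II) fail for $F-\bar y$.

**Example 4.2** Let $Y=l^2$, $K=l^2_+$ and $F(S)=\{y\in-K\mid\|y\|\le1\}$. Both $K$ and $F(S)$ have empty interior, but $F(S)+K$ is closed, convex and contains the unit ball. So (12) holds, and linear scalarization is exact for every convex improvement set.

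This does not follow from [10]. Let $e_1,e_2$ be the first two unit vectors, $\bar y=-\frac12e_1$ and $E=\frac12e_1+K$. Then $F(S)-\bar y+E=e_1+F(S)+K$. Every point of this set with first coordinate zero lies in $K$, so the generated cone does not contain $-e_2$. However, this cone contains

$$\frac{(1-\cos\theta)e_1-(\sin\theta)e_2}{\sin\theta},\qquad0<\theta<\frac{\pi}{2},$$

which tends to $-e_2$ as $\theta\downarrow0$. Hence it is not closed.

**Example 4.3** Let $\Gamma$ be uncountable, $Y=l^\infty(\Gamma)\times l^2$ and $K=l^\infty_+(\Gamma)\times l^2_+$, so that $\mathrm{qi}K\ne\emptyset$. Let

$$F(S)=\{(-\mathbf 1_I,0)\mid I\subset\Gamma\text{ countable}\}.$$

This set is countably directed and has no least element. Also $\mathrm{int}D=\emptyset$, since $D\subset l^\infty(\Gamma)\times l^2_+$. So in general Banach spaces, countable directedness cannot be replaced by the existence of a least element.

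**Remark 4.4** Theorem 4.1 does not extend to all locally convex spaces. Let $\Gamma$ be uncountable, $Y=\mathbb R^\Gamma$ with the product topology, $K=\mathbb R^\Gamma_+$, $F(S)=\{-\mathbf 1_I\mid I\subset\Gamma\text{ countable}\}$ and $E=\frac12\mathbf 1_\Gamma+K$. Then (C2) holds and (I) fails. A nonzero $\mu\in K^+$ has finite support $I$ and is negative at $-\mathbf 1_I+\frac12\mathbf 1_\Gamma$. So (II) fails too.

**Remark 4.5** Theorems 4.1 and 4.2 concern all closed convex improvement sets at once. When their criteria fail, the alternative may still hold for a particular $E$, for instance under the hypotheses of [10].

For one convex improvement set $E$ in a Fréchet space with $\mathrm{qi}K\neq\emptyset$, a standard category argument weakens those hypotheses: Assumption (Q) can be dropped, and it suffices that $C=\mathrm{cone}(F(S)+E)$ be a convex $G_\delta$ set. Indeed, if (II) fails, then $C^+=\{0\}$, so $C$ is dense. For each $y\in Y$, Baire's theorem gives $C\cap(2y-C)\ne\emptyset$, and hence $y\in C$. Since $\bar k\neq0$, we get $-\bar k=\alpha(a+e)$ with $\alpha>0$, $a\in F(S)$ and $e\in E$. Then $-a=e+\bar k/\alpha\in\mathrm{qi}E$, which is (I).

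## 5 Concluding remarks

In Fréchet spaces and under Assumption (S), we have characterized the problems for which the alternative theorem and the scalarization theorem hold for all closed convex improvement sets. The scalarization criterion is independent of $\bar y$, is necessary as well as sufficient, and covers the quasi relative interior. When $\mathrm{qi}E=\emptyset$, the existence of a proper multiplier need not imply weak $E$-efficiency. We do not know whether the separability of $Y/L$ can be omitted when $\mathrm{qi}K=\emptyset$. It would also be of interest to find the corresponding criterion in incomplete normed spaces.
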